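\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newenvironment{pff}{\noindent{\bf Proof:}}{\hfill $\Box$\medskip}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\A{\mathcal{A}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\<{\langle}
\def\>{\rangle}

\title{Effective degrees of freedom and the possible exponents of Bayes factors for hierarchical loglinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the total weight $\alpha$ of the Diaconis--Ylvisaker prior tends to zero, the Bayes factor between two hierarchical loglinear models is of order $\alpha^{k_1-k_2}$, where $k_1$ and $k_2$ are the dimensions of the smallest faces of the two marginal polytopes containing the data. This is a theorem of Letac and Massam, who also express $k_1-k_2$, for decomposable models, through the numbers of nonzero marginal cells. We study how much more can be said about the exponent when the set of variables is fixed and the numbers of levels are unrestricted.

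We show that the numbers of nonzero cells in the table and in all its margins determine the exponent if and only if the two models have the same nonsaturated irreducible components. For every other pair they do not even determine its sign. This follows from a description of all the linear relations between the face dimensions of hierarchical models: they come from decompositions along complete separators.

We then show that these relations are the only constraints on the exponents, for a class containing all decomposable models and almost all hierarchical models, for a class containing almost all graphical models, and for all models on at most four variables. In particular, every ordering of the models containing all two-factor interactions is the limiting posterior ordering for some table. Finally, if the second model is a submodel of the first and has $\nu$ generators, then $k_1\geq k_2/\nu$. This constant is optimal whenever the first model is irreducible and strictly larger.
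\end{abstract}

\section{Introduction}
Suppose that $N$ individuals are cross-classified according to a finite set $V$ of criteria, under multinomial sampling. A hierarchical loglinear model $\D$ for the resulting table is a natural exponential family, whose means fill the interior $C$ of a polytope $\overline C$. If $L$ is the Laplace transform of its generating measure, the conjugate prior of Diaconis and Ylvisaker \cite{dy} has density proportional to
$$L(\theta)^{-\alpha}\exp(\alpha\<\theta,m\>),\qquad m\in C,\ \alpha>0.$$
The Bayes factor $B_{1,2}$ between two models $\D_1$ and $\D_2$ is the ratio of their marginal likelihoods under such priors, with a common $\alpha$. Letac and Massam \cite[Corollary 4.2]{lm} proved that, for a fixed table and fixed $m_1\in C_1$, $m_2\in C_2$,
\begin{equation}\label{LM}
B_{1,2}\sim \mathrm{const}\cdot\alpha^{k_1-k_2}\qquad(\alpha\rightarrow0).
\end{equation}
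The constant is positive, and $k_l$ is the dimension of the smallest face of $\overline{C_l}$ containing the vector of marginal frequencies. We call $k_1-k_2$ the \emph{exponent}.

For a table without zeros, $k_l$ is the number of parameters, and (\ref{LM}) favours the sparser model. For a table with zeros, Steck and Jaakkola \cite{sj} had found that the comparison of two Bayesian networks differing by an edge is decided by a signed count of nonzero marginal cells, the effective degrees of freedom. Proposition 4.2 of \cite{lm} extends this count to any two decomposable models and identifies it with the exponent. Two questions remain. For which other pairs of models does a formula of this kind exist? And what survives of the preference for sparse models, that is, which systems of exponents can a table produce?

Earlier work on these faces is mostly concerned with the maximum likelihood estimate in one model. Haberman's $2\times2\times2$ example \cite{hab} shows that the data can lie on a proper face although the sufficient margins are positive, and Glonek, Darroch and Speed \cite{gds} showed that only decomposable models escape this phenomenon. Eriksson et al.\ \cite{efrs} and Fienberg and Rinaldo \cite{fr} locate the data by linear programming, while Wang, Rauh and Massam \cite{wrm} approximate the face by means of smaller and larger models. It is known from \cite{efrs,wrm} that the face for a reducible model is obtained by gluing the faces for its two parts. This gives linear relations between the face dimensions of different models. Our main results are converses to this fact, and we know of no earlier converse.

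The paper is organized as follows. Section 2 sets the notation and introduces the \emph{additive} functions of a model, which are the integer functions satisfying the gluing relations. Section 3 gives the constructions of tables used afterwards. In Section 4 we prove that every additive function is the difference of the face dimensions of two tables (Theorem \ref{group}). We deduce the answer to the first question (Theorem \ref{edf}): a formula in terms of numbers of nonzero cells exists exactly when the two models have the same nonsaturated irreducible components.

In Section 5 we take up the second question. Theorem \ref{main} shows that every additive function is the system of exponents of a single table, on the class of models built by gluing pieces which have interactions of order at most $r$ and cannot be disconnected by $r$ variables or fewer. According to the choice of $r$, this covers almost all hierarchical models or almost all graphical models as $|V|\to\infty$. The restriction is removed for $|V|\leq4$ in Proposition \ref{four}. Whether it can always be removed is left open. Theorem \ref{ratio} gives a sharp lower bound for nested models. Throughout, the numbers of levels are ours to choose. This is unavoidable, since an exponent is bounded by the number of cells.

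\section{Preliminaries}
\subsection{The notation}
A \emph{model on} $W\subseteq V$ is a family $\D$ of nonempty sets with union $W$, closed under taking nonempty subsets. Its maximal elements are its \emph{generators}. We write $\HH$ for the set of models on $V$. Models on smaller sets serve as tools. The saturated model on $W$, whose only generator is $W$, is denoted by $\<W\>$. For $U\subseteq V$ we put $\D_U=\{D\in\D:\ D\subseteq U\}$.

The graph of $\D$ has vertex set $W$, and its edges are the two-element sets of $\D$. A set $S$ \emph{separates} $\D$ if this graph has at least two connected components once the vertices in $S$ are removed.

The set of cells is $I=\prod_{v\in V}I_v$, and $i_A$ is the $A$-marginal cell of $i\in I$. The exponent will depend on the counts only through their support $T\subseteq I$, so we call any nonempty $T\subseteq I$ a \emph{table}. We write
$$T_A=\{i_A:\ i\in T\},\qquad s_T(A)=|T_A|,\qquad s_T(\emptyset)=1.$$
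Thus $s_T(A)$ is the number of nonzero cells of the $A$-margin.

\subsection{The face containing the data}
Let $\D$ be a model on $W$. As in \cite{lm}, choose a baseline level $0$ in each $I_v$. For $i\in I_W$, the vector $f_i$ has one coordinate for each $D\in\D$ and each marginal cell $j\in I_D$ with no component equal to $0$. This coordinate is $1$ if $i_D=j$ and $0$ otherwise. Then $\overline C$ is the convex hull of the $f_i$.

We write $k_T(\D)$ for the dimension of the smallest face containing the data, and $F=F_\D(T)\subseteq I_W$ for the set of $i$ such that $f_i$ lies on this face. A vertex lies on the smallest face containing a point exactly when it has positive weight in some convex combination of vertices representing the point. Hence $F$ is the union of the supports of the nonnegative real arrays on $I_W$ having the same $D$-margins as the data for all $D\in\D$. In particular
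\begin{equation}\label{join}
i\in F\ \Longrightarrow\ i_D\in T_D\ \mbox{ for all } D\in\D.
\end{equation}

A \emph{move} is a real array on $I_W$ whose $D$-margins vanish for all $D\in\D$. By the above, $F$ is the union of $T_W$ and of the supports of the moves which are nonnegative outside $T_W$. Let $\Omega_\D$ be the space of sums of functions of $i_D$, $D\in\D$. The moves supported by $F$ form the orthogonal complement of $\Omega_\D|_F$, and so
\begin{equation}\label{dim}
k_T(\D)+1=\dim\Omega_\D|_F=|F|-\dim\{\mbox{moves supported by }F\}.
\end{equation}
For instance $k_T(\<A\>)=s_T(A)-1$.

By (\ref{join}), unobserved levels have no effect on $k_T$. We may therefore add levels freely, either to give each variable at least two or to put several tables on the same set of cells. A table on a subset $U$ of the variables is regarded as a table on $V$ by setting the other variables to $0$. In that case $k_T(\D)=k_T(\D_U)$.

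\subsection{Additive functions of a model}
A \emph{decomposition} of a model $\D$ on $W$ is a pair $(W_1,W_2)$ of proper subsets of $W$ such that every $D\in\D$ is contained in one of them and $S=W_1\cap W_2$ belongs to $\D\cup\{\emptyset\}$. A nonempty model with no decomposition is \emph{irreducible}. Equivalently, no element of $\D\cup\{\emptyset\}$ separates it. The \emph{irreducible components} of $\D$ are the irreducible models $\D_U$, $U\subseteq W$, with $U$ maximal.

An integer-valued function $h$ on the models on subsets of $V$ is \emph{additive} if it vanishes at the empty model and
\begin{equation}\label{add}
h(\D)=h(\D_{W_1})+h(\D_{W_2})-h(\D_S)
\end{equation}
for every decomposition. The next lemma is the numerical form of the gluing property in \cite{efrs} and \cite[Lemma 2.5]{wrm}.

\begin{lemma}\label{kadd}
For every table $T$, the function $k_T$ is additive.
\end{lemma}
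\begin{pff}
Let $F,F_1,F_2$ correspond to $\D,\D_{W_1},\D_{W_2}$. Two nonnegative arrays on $I_{W_1}$ and $I_{W_2}$ with the same $S$-margin are the margins of their conditionally independent product. Hence $F=\{i:\ i_{W_1}\in F_1,\ i_{W_2}\in F_2\}$. Both $F_l$ project onto $T_S$, so $F$ projects onto each $F_l$. Thus $\Omega_\D|_F$ is the sum of two spaces of dimensions $k_T(\D_{W_l})+1$, $l=1,2$. Each fibre of $F$ over $T_S$ is a product set, so the intersection of the two spaces consists exactly of the functions of $i_S$. It has dimension $s_T(S)$, and (\ref{add}) follows.
\end{pff}

For an irreducible model $\E$ on $U$, put $u_\E(\D)=1$ if $\D_U=\E$ and $u_\E(\D)=0$ otherwise. We abbreviate $u_{\<A\>}$ as $u_A$. This is the indicator of $A\in\D$.

\begin{lemma}\label{basis}
An additive function is determined by its values at the irreducible models, and these values can be any integers. The $u_\E$ form a basis of the group of additive functions.
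\end{lemma}
\begin{pff}
Uniqueness follows from (\ref{add}) by induction on the number of variables. Suppose that $\D_U=\E$ is irreducible and that $(W_1,W_2)$ decomposes $\D$. Then $U$ is contained in $W_1$ or $W_2$, since otherwise $(U\cap W_1,U\cap W_2)$ would decompose $\E$. It is contained in both if and only if $U\subseteq S$. So $u_\E$ is additive. When the irreducible models are ordered by their numbers of variables, the matrix $(u_\E(\E'))$ is triangular with unit diagonal. This gives the remaining assertions.
\end{pff}

We say that an additive function $h$ is \emph{attained} if there is a table $T$ such that $k_T-h$ is an integer combination of the $u_{\{v\}}$, $v\in V$. These functions are constant on $\HH$. For such a table, (\ref{LM}) therefore holds with exponent $h(\D_1)-h(\D_2)$ for all $\D_1,\D_2\in\HH$.

\section{Three constructions of tables}
\subsection{The sum of two tables}
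We shall build tables by adding small ones, much as McGarvey \cite{mcg} builds an electorate with prescribed majorities.

\begin{lemma}\label{sum}
For any two tables $T,T'$ there is a table $T\vee T'$ such that $k_{T\vee T'}=k_T+k_{T'}$. In particular a sum of attained functions is attained.
\end{lemma}
\begin{pff}
Relabel the levels so that both tables contain the cell $0$ and $I_v\cap I'_v=\{0\}$ for all $v$. Let $T\vee T'=T\cup T'$, with level sets $I_v\cup I'_v$. Fix $\D$ and let $F,F',F''$ correspond to $T,T',T\vee T'$. Since $f_0=0$, each face dimension is the dimension of the linear span of the corresponding $f_i$. The description by moves gives $F\cup F'\subseteq F''$.

Let $\rho$ replace each level in $I'_v$ by $0$, and let $\rho'$ replace each level in $I_v$ by $0$. Merging levels preserves equality of margins, and $\rho(T\cup T')=T$. Hence $\rho(F'')\subseteq F$, and likewise $\rho'(F'')\subseteq F'$. If $i\in F''$ and $D\in\D$, then by (\ref{join}) the marginal cell $i_D$ cannot contain nonzero levels of both tables. It follows that $f_i=f_{\rho(i)}+f_{\rho'(i)}$. So the span for $F''$ is the sum of the spans for $F$ and $F'$. The sum is direct because they involve disjoint sets of coordinates.
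\end{pff}

\subsection{Some binary tables}
On a binary cube we write $\sigma(z)=(-1)^{\sum z_l}$ and call $\sigma(z)$ the \emph{sign} of $z$. The arrays on the cube whose proper margins all vanish are the multiples of $\sigma$. For $K\subseteq V$, let $\beta_K(\D)$ be the number of connected components of the graph of $\D_K$.

\begin{lemma}\label{binary}
For all nonempty $A\subseteq V$ and all $K\subseteq V$, the functions $u_A$, $-u_A$, $\beta_K$ and $-\beta_K$ are attained.
\end{lemma}
\begin{pff}
For $\pm u_A$ we use induction on $|A|$. If $|A|=1$, a table with one cell will do. If $|A|\geq2$, let $Q=\{0,1\}^A$ and let $Q'$ be $Q$ with two cells of equal sign removed. We have $k_Q=\sum_{\emptyset\neq B\subseteq A}u_B$. If $A\in\D$, then $k_{Q'}(\D)=k_Q(\D)-2$. If $A\notin\D$, adding a small multiple of $\sigma$ fills the two empty cells without changing any sufficient margin, so $k_{Q'}(\D)=k_Q(\D)$. Thus $k_Q-u_A$ and $k_{Q'}+u_A$ both equal $\sum_{\emptyset\neq B\subsetneq A}u_B$. This sum can be cancelled by Lemma \ref{sum} and the induction hypothesis.

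Next take the two cells $(0,\ldots,0)$ and $(1,\ldots,1)$ on $K$. By (\ref{join}), the cells of $F$ are constant on each component of $\D_K$. The uniform distribution on all such cells has the same sufficient margins as the uniform distribution on the table, so they all belong to $F$. By (\ref{dim}), the face has dimension $\beta_K(\D)$.

For $-\beta_K$ we use induction on $|K|$, the case $|K|\leq1$ being trivial. Let $v\in K$ and $K'=K\setminus\{v\}$. Let $T$ consist of the four binary cells on $K$ which are constant on $K'$, and suppose that $\{v\}\in\D$. As before, $F$ is parametrized by $i_v$ and one bit $y_R$ for each component $R$ of $\D_{K'}$. A basis of $\Omega_\D|_F$ is given by $1$, $i_v$, all the $y_R$, and the products $i_vy_R$ for $R$ adjacent to $v$. There are $\beta_{K'}(\D)-\beta_K(\D)+1$ such products. Hence
$$k_T=2u_{\{v\}}+2\beta_{K'}-\beta_K,$$
a formula which also holds at the models not containing $\{v\}$. Adding the attained function $-2\beta_{K'}$ completes the proof.
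\end{pff}

\subsection{The cube attached to a model}
Let $\E$ be a nonsaturated model on $W\subseteq V$, let $\A$ be its set of generators and let $\nu=|\A|$. For $q\geq2$ and $z\in(\mathbb{Z}/q\mathbb{Z})^{\A}$, define a cell $x(z)$ by
$$x_v(z)=(z_E:\ E\in\A,\ v\notin E),\qquad v\in V.$$
Let $M=M_q(\E)$ be the set of these cells. This is the allocation of shares in the secret sharing scheme of Ito, Saito and Nishizeki \cite{isn}. The marginal cell $x_D(z)$ records exactly those $z_E$ for which $D\not\subseteq E$. In particular $x_W(z)$ determines $z$. For $q=2$ we give $x(z)$ and $x_W(z)$ the sign of $z$.

\begin{lemma}\label{cube}
\begin{enumerate}
\item The space $\Omega_\E|_{M_W}$ has dimension $q^\nu-(q-1)^\nu$. For $q=2$, the moves of $\E$ supported by $M_W$ are the multiples of $\sigma$.
\item Let $\D$ be a model on $U$ which is separated by no generator of $\E$. If $i\in I_U$ satisfies $i_D\in M_D$ for all $D\in\D$, then $i\in M_U$.
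\item If moreover $\D\not\subseteq\E$, then $k_T(\D)=|T|-1$ for every table $T\subseteq M$.
\end{enumerate}
\end{lemma}
\begin{pff}
1. A generator $E$ records all the coordinates of $z$ except $z_E$. So $\Omega_\E|_{M_W}$ is the space of the model of no $\nu$-factor interaction for a $q\times\cdots\times q$ table.

2. Each variable of $U\setminus E$ carries a copy of $z_E$, and adjacent variables carry equal copies. Since $E$ does not separate $\D$, all the copies agree. This holds for each $E\in\A$, so $i=x_U(z)$ for some $z$.

3. By (\ref{join}) and Part 2 we have $F\subseteq M_U$. If $D\in\D\setminus\E$, then $x_D(z)$ determines $z$. Using (\ref{join}) again we get $F=T_U$ and $|F|=|T|$. Every function on $F$ is a function of $i_D$, and (\ref{dim}) gives the result.
\end{pff}

\section{The linear relations between the exponents}
\subsection{The group generated by the face dimensions}
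\begin{theorem}\label{group}
A function $h$ is additive if and only if $h=k_T-k_{T'}$ for two tables $T$ and $T'$. Consequently, every homogeneous linear relation between face dimensions which holds for all tables is a linear combination of the relations (\ref{add}).
\end{theorem}

The idea of the proof is to attach to each generator $E$ of a model a switch which can be seen only by the models containing $E$. An alternating sum over the positions of the switches then spares us the computation of the face for any other model.

\medskip
\begin{pff}
By Lemmas \ref{kadd} and \ref{sum}, the differences $k_T-k_{T'}$ form a subgroup $\Gamma$ of the additive functions. It suffices to find, for each irreducible $\E$, a function $h_\E\in\Gamma$ such that
\begin{equation}\label{tri}
h_\E(\E)=1,\qquad h_\E(\D)=0\ \mbox{ unless }\ \E\subseteq\D.
\end{equation}
Indeed, the values of these functions at the irreducible models form a triangular matrix with unit diagonal, and Lemma \ref{basis} applies. If $\E=\<A\>$, we take $h_\E=u_A$. It lies in $\Gamma$ by induction, since $k_Q=\sum_{\emptyset\neq B\subseteq A}u_B$ for $Q=\{0,1\}^A$.

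Let now $\E$ be a nonsaturated irreducible model on $W$, with set of generators $\A$ and $\nu=|\A|\geq2$. Every $v\in W$ lies in at least two generators: if $E$ were the only one, $(E,W\setminus\{v\})$ would be a decomposition. We work with tables on $W$, and write $M$ for the $W$-margin of $M_2(\E)$.

\medskip\noindent\textsc{Step 1. The switches.}
The set $M$ has $2^{\nu-1}\geq\nu$ cells of each sign. Choose distinct positive cells $x^E$, $E\in\A$, and two negative cells $y\neq y'$. For each $E\in\A$, give every variable in $E$ a new level $*_E$. For $B\subseteq E$, let $x^{E,B}$ be the cell $x^E$ with its components in $B$ replaced by $*_E$. Thus $x^{E,\emptyset}=x^E$. For $\epsilon\in\{0,1\}^\A$ define
$$T^\epsilon=\Big(M\setminus\big(\{y,y'\}\cup\{x^E:E\in\A\}\big)\Big)\ \cup\ \bigcup_{E\in\A}\{x^{E,B}:\ |B|\equiv\epsilon_E \bmod 2\}.$$
All these tables have the same number $\tau$ of cells. Put
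$$h_\E=\sum_\epsilon\sigma(\epsilon)\,k_{T^\epsilon}\in\Gamma.$$
Suppose that $E\notin\D$ for some $E\in\A$. Each $D\in\D$ then misses some $v\in E$, and adding $v$ to $B$ or removing it does not change $(x^{E,B})_D$. With unit counts, the sufficient margins of $T^\epsilon$ for $\D$ are therefore independent of $\epsilon_E$. Hence $h_\E(\D)=0$. It remains to compute $h_\E(\E)$.

\medskip\noindent\textsc{Step 2. The possible cells.}
Let $X$ consist of $M$ and all the $x^{E,B}$. We show that $F_\E(T^\epsilon)\subseteq X$. Let $\rho$ replace the level $*_E$ of the variable $v$ by $x^E_v$, for all $E$ and $v\in E$. Then $\rho(X)=M$. If $i\in F_\E(T^\epsilon)$, then (\ref{join}) and Part 2 of Lemma \ref{cube} give $\rho(i)\in M$. We are done if $i$ has no new level.

Suppose that $i_v=*_E$. For each generator $D$ containing $v$, (\ref{join}) gives $i_D=(x^{E,B})_D$ for some $B$, whence $\rho(i)_D=(x^E)_D$. There are at least two such generators, and two distinct generators together record all the coordinates of $z$. Therefore $\rho(i)=x^E$. Since the $x^E$ are distinct, all the new levels of $i$ carry the same index $E$. Thus $i$ is one of the $x^{E,B}$.

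\medskip\noindent\textsc{Step 3. The dimension.}
For $B\neq\emptyset$, no other cell of $X$ has the same $E$-marginal cell as $x^{E,B}$. A move supported by $X$ thus vanishes outside $M$, and it is a multiple of $\sigma$ by Lemma \ref{cube}.

If $\epsilon=0$, then $M\setminus T^\epsilon=\{y,y'\}$, and $-\sigma$ is positive on these two cells. So $F=T^\epsilon\cup\{y,y'\}$, and (\ref{dim}) gives $k_{T^\epsilon}(\E)=\tau$. If $\epsilon\neq0$, then $M\setminus T^\epsilon$ contains cells of both signs. So $F=T^\epsilon$, this set supports no nonzero move, and $k_{T^\epsilon}(\E)=\tau-1$. Since $\sum_\epsilon\sigma(\epsilon)=0$, we obtain $h_\E(\E)=1$, which proves (\ref{tri}).

The last assertion follows because a relation valid for all tables is valid for all the solutions of the linear system (\ref{add}).
\end{pff}

\subsection{The range of validity of the effective degrees of freedom}
For a table $T$ and a nonempty set $A\subseteq V$, define
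$$w_T(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}s_T(B).$$

\begin{theorem}\label{edf}
Let $\D_1,\D_2\in\HH$.
\begin{enumerate}
\item If $\D_1$ and $\D_2$ have the same nonsaturated irreducible components, then for every table
\begin{equation}\label{formula}
k_1-k_2=\sum_{A\in\D_1}w_T(A)-\sum_{A\in\D_2}w_T(A).
\end{equation}
\item Otherwise, for every integer $b\geq1$ there are tables $T_{-b},\ldots,T_b$ such that $s_{T_l}(A)$ does not depend on $l$ for any $A\subseteq V$, while the exponent of $B_{1,2}$ for $T_l$ is $l$.
\end{enumerate}
\end{theorem}

A decomposable model has only saturated components, so Part 1 covers the pairs treated in \cite{sj} and \cite{lm}. We first illustrate Part 2 on the smallest case.

\medskip\noindent{\it Example 1.} Let $\D_1$ be the saturated model for a $2\times2\times2$ table, and let $\D_2$ be the model of no three-factor interaction. Let the empty cells be either $\{000,111\}$, as in \cite{hab}, or $\{000,011\}$. Both tables have six nonzero cells and positive two-way margins, and $k_1=5$. By (\ref{dim}), $k_2=5$ for the first table and $k_2=6$ for the second. The Bayes factor has a finite limit in one case and tends to infinity in the other.

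\medskip
\begin{pff} \textsc{(of Theorem \ref{edf})}
The nonsaturated components of a model are the maximal ones among its nonsaturated irreducible restrictions, and they determine all of these restrictions. The hypothesis of Part 1 therefore says that $u_\E(\D_1)=u_\E(\D_2)$ for every nonsaturated irreducible $\E$.

1. Expand $k_T$ in the basis $(u_\E)$. Only the terms $u_A$ contribute to $k_1-k_2$. If $w(A)$ is the coefficient of $u_A$, evaluation at $\<A\>$ gives $s_T(A)=1+\sum_{\emptyset\neq B\subseteq A}w(B)$. By M\"obius inversion $w=w_T$.

2. Choose a nonsaturated irreducible $\E$ and a sign so that $h=\pm u_\E$ satisfies $h(\D_1)-h(\D_2)=1$. By Theorem \ref{group}, $h=k_R-k_{R'}$ for two tables $R,R'$. For $-b\leq l\leq b$, take the sum of $b+l$ copies of $R$ and $b-l$ copies of $R'$. Its face dimensions are given by
$$b(k_R+k_{R'})+lh.$$
As $h$ vanishes at every $\<A\>$, the numbers of nonzero marginal cells do not depend on $l$. The exponent is $l_0+l$ for some integer $l_0$. Some set $A$ belongs to exactly one of the two models, so Lemmas \ref{sum} and \ref{binary} provide a table with exponent $-l_0$. We add this table to each of the preceding ones.
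\end{pff}

\section{The possible rankings of models}
Theorem \ref{group} excludes further identities between the exponents. It does not exclude inequalities, such as a tendency to favour sparse models would produce. For this we need one table instead of a difference of two.

\subsection{Models with highly connected components}
For $r\geq1$, let $\PP_r$ be the set of models on nonempty subsets of $V$ whose generators have at most $r$ elements and which are separated by no set of at most $r$ variables. These models are irreducible, and $\<A\>\in\PP_r$ whenever $1\leq|A|\leq r$. Let $\HH_r$ be the set of models on $V$ which belong to $\PP_r$ or can be split into members of $\PP_r$ by successive decompositions.

Put $p=|V|$. The class $\PP_p$ consists of the models whose graph is complete. Thus $\HH_p$ contains all decomposable models and all models having every two-factor interaction. The class $\HH_2$ contains the two-factor interaction model of every $3$-connected graph on $V$.

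\begin{prop}\label{most}
As $p\to\infty$, the proportion of hierarchical models on $V$ which lie in $\PP_p$ tends to $1$. So does the proportion of graphical models on $V$ which lie in $\PP_{\lfloor p/10\rfloor}$.
\end{prop}
\begin{pff}
Let $\psi(p)$ be the number of families of subsets of $V$ closed under taking subsets. Kleitman \cite{kl} proved that $\log_2\psi(p)\sim\binom{p}{\lfloor p/2\rfloor}$. A family omitting a given pair is determined by three such families on the other $p-2$ points. Hence at most $p^2\psi(p-2)^3=\psi(p)^{3/4+o(1)}$ families omit some pair.

Let $r=\lfloor p/10\rfloor$. A uniform random graph has a clique of size $r+1$ with probability at most $2^{p-r(r+1)/2}$. The number of common neighbours of two vertices is binomial with parameters $p-2$ and $1/4$. By Hoeffding's inequality it exceeds $r$ for all pairs with probability tending to $1$, and then no set of at most $r$ vertices separates the graph.
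\end{pff}

\begin{theorem}\label{main}
Let $r\geq1$ and let $e$ be an integer-valued function on $\HH_r$. There is a table for which
$$B_{1,2}\sim\mathrm{const}\cdot\alpha^{e(\D_1)-e(\D_2)}\qquad\mbox{for all }\D_1,\D_2\in\HH_r$$
if and only if $e$ is the restriction of an additive function.
\end{theorem}

\noindent{\it Example 2.} For $V=\{a,b,c\}$, all nine models belong to $\HH_3$. Compare each of them with the model of independence. The three models with one edge can be given any integer exponents $e_{ab},e_{bc},e_{ac}$. The three chains then have exponents $e_{ab}+e_{bc}$, $e_{ab}+e_{ac}$ and $e_{ac}+e_{bc}$. The exponents of the two remaining models are free. In particular, all $120$ orderings of the five connected models occur.

\medskip
\begin{pff} \textsc{(of Theorem \ref{main})}
If $T$ is such a table, then $e-k_T$ is an integer constant on $\HH_r$. Since $u_{\{v\}}=1$ on $\HH$, necessity follows from Lemma \ref{kadd}.

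For the converse, we first construct, for each $\E\in\PP_r$, attained functions $h^+_\E$ and $h^-_\E$ such that
\begin{equation}\label{pm}
h^\pm_\E(\E)=\pm1,\qquad h^\pm_\E(\D)=0\ \mbox{ if }\D\in\PP_r,\ \D\not\subseteq\E.
\end{equation}
Note that $\beta_V=1$ on $\PP_r$. If $\E=\<W\>$, then $|W|\leq r$. For $\D\in\PP_r$, the number $\beta_{V\setminus W}(\D)$ is then $0$ if $\D\subseteq\E$ and $1$ otherwise. We take $h_\E^\pm=\pm(\beta_V-\beta_{V\setminus W})$.

If $\E$ is a nonsaturated model on $W$ with $\nu$ generators, let $T^-=M=M_2(\E)$, and let $T^+$ be $M$ with two cells of equal sign removed. For both tables $F_\E=M_W$. Indeed $F_\E\subseteq M_W$ by Part 2 of Lemma \ref{cube}, and one of the moves $\pm\sigma$ fills the two empty cells of $T^+$. Therefore
$$k_{T^\pm}(\E)=2^\nu-2=(|T^\pm|-1)\pm1.$$
A generator of $\E$ has at most $r$ elements and so separates no $\D\in\PP_r$. By Part 3 of Lemma \ref{cube}, $k_{T^\pm}(\D)=|T^\pm|-1$ when $\D\in\PP_r$ and $\D\not\subseteq\E$. Thus
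$$h^\pm_\E=k_{T^\pm}-(|T^\pm|-1)\beta_V$$
satisfies (\ref{pm}). In both cases $h^\pm_\E$ is attained, by Lemmas \ref{sum} and \ref{binary}.

Now let $h$ be an additive function extending $e$. List $\PP_r$ as $\E_1,\E_2,\ldots$ in order of nonincreasing cardinality. Then $h^\pm_{\E_l}$ vanishes at $\E_1,\ldots,\E_{l-1}$. Starting from $0$, we add copies of $h^+_{\E_l}$ or $h^-_{\E_l}$ so as to reach the value $h(\E_l)$, for $l=1,2,\ldots$ in turn. The result is an attained function $h'$ equal to $h$ on $\PP_r$.

When a model of $\HH_r$ is split into members of $\PP_r$, every nonempty separator $S$ belongs to one of the pieces. Hence $|S|\leq r$ and $\<S\>\in\PP_r$. By (\ref{add}) we get $h'=h$ on $\HH_r$.
\end{pff}

Combining the two main theorems, we can prescribe the exponents while keeping the numbers of nonzero cells fixed.

\begin{cor}\label{rank}
Let $\mathcal M=\PP_r\cap\HH$, with the uniform prior on $\mathcal M$. For instance, $\mathcal M$ may be the set of all models containing every two-factor interaction. There are integers $s(A)$, $A\subseteq V$, with the following property. Every strict ordering of $\mathcal M$ is the ordering by posterior probability, for any fixed hyperparameters $m$ and all sufficiently small $\alpha$, for some table $T$ with $s_T=s$.
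\end{cor}
\begin{pff}
Index the orderings by $l$. By Lemma \ref{basis} there is an additive $h_l$ which increases strictly along the $l$-th ordering, from the most to the least preferred model, and which vanishes at every $\<A\>$. The last condition is possible because $\mathcal M$ contains at most one saturated model. By Theorem \ref{group}, write $h_l=k_{R_l}-k_{R'_l}$. By Theorem \ref{main} there is a table $R$ such that $g=k_R+\sum_jk_{R'_j}$ is constant on $\HH_r$. Let $T_l$ be the sum of $R$, $R_l$ and the $R'_j$, $j\neq l$. Then $k_{T_l}=g+h_l$. So $s_{T_l}(A)=g(\<A\>)+1$ for every $l$, and (\ref{LM}) gives the required ordering.
\end{pff}

\subsection{The case of at most four variables}
\begin{prop}\label{four}
If $|V|\leq4$, every additive function is attained. Theorem \ref{main} then holds with $\HH$ in place of $\HH_r$.
\end{prop}
\begin{pff}
On at most four variables, an irreducible model either belongs to $\PP_4$ or is one of the three four-cycles. The proof of Theorem \ref{main} gives an attained function with any prescribed values on $\PP_4$. It remains to attain $\pm u_\E$, where $\E$ has generators $ab,bc,cd,da$. By Lemma \ref{basis}, the identities below need only be checked at the irreducible models.

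Let $T$ consist of the four binary cells with $i_a=i_c$ and $i_b=i_d$. Its margins for $\E$ are uniform, so $k_T(\E)=8$. At any other irreducible model, $k_T$ is $1$ if the variables of the model lie in $\{a,c\}$ or in $\{b,d\}$, and is $3$ otherwise. Hence
$$u_\E=k_T-2\beta_{\{a,c\}}-2\beta_{\{b,d\}}+\beta_V.$$

Next let $M=M_2(\E)$. The function $k_M$ equals $3$ at each $\<\{v\}\>$ and $7$ at each edge of $\E$. By Lemma \ref{cube}, it equals $15$ on the rest of $\PP_4$ and $14$ at $\E$. Consider the cycle with generators $ac,bd,bc,da$. In a cell allowed by (\ref{join}), the variables $a,d$ share the bit $\xi=z_{bc}$, the variables $b,c$ share $\eta=z_{da}$, and each variable $v$ has one further bit $y_v$. The four generators record
$$\{\xi,\eta,y_a,y_c\},\quad\{\xi,\eta,y_b,y_d\},\quad\{\eta,y_b,y_c\},\quad\{\xi,y_a,y_d\}.$$
Each of these margins is uniform on $M$, so all $64$ cells belong to $F$. The four sets have $15+15-3+2+2=31$ distinct nonempty subsets, and thus $k_M=31$ at this cycle. The third cycle is symmetric. Comparing values, we obtain
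$$-u_\E=k_M-8\sum_{E\in\{ab,bc,cd,da\}}\beta_{V\setminus E}+4\sum_{v\in V}\beta_{V\setminus\{v\}}+\beta_V.$$
Lemmas \ref{sum} and \ref{binary} complete the proof.
\end{pff}

\subsection{A sharp lower bound for nested models}
By Lemma \ref{binary}, the exponent between two distinct nested models can be any integer. It is, however, bounded below in proportion to the face dimension of the smaller model.

\begin{theorem}\label{ratio}
Let $\D_2\subsetneq\D_1$ be models on $V$, and let $\nu$ be the number of generators of $\D_2$. For every table, $k_1\geq k_2/\nu$. If $\D_1$ is irreducible, then for each $q\geq2$ there is a table of $q^{\nu-1}$ observations with
$$k_1=q^{\nu-1}-1,\qquad k_2\geq q^\nu-(q-1)^\nu-1,$$
and the constant $1/\nu$ cannot be increased.
\end{theorem}
\begin{pff}
For a generator $E$ of $\D_2$, the functions of $i_E$ form a space of dimension $s_T(E)$ on $F_{\D_1}(T)$ and on $F_{\D_2}(T)$. This space contains the constants. By (\ref{dim}), $k_1\geq s_T(E)-1$ for each $E$, while $k_2\leq\sum_E(s_T(E)-1)$. This proves the bound.

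Let $M=M_q(\D_2)$ and $T=\{x(z):\ \sum_Ez_E=0\}$. The generators of $\D_2$ belong to the irreducible model $\D_1$, so they do not separate it. Part 3 of Lemma \ref{cube} gives $k_1=q^{\nu-1}-1$. Any $\nu-1$ coordinates of $z$ are uniformly distributed on $T$. The uniform distributions on $T$ and $M$ thus have the same margins for $\D_2$, whence $F_{\D_2}(T)\supseteq M$. Part 1 of Lemma \ref{cube} gives the bound on $k_2$, and $k_2/k_1\to\nu$ as $q\to\infty$.
\end{pff}

\section{Conclusion}
We have determined the pairs of hierarchical models to which the effective degrees of freedom of \cite{sj} and \cite{lm} can be extended, for arbitrary numbers of levels. They are the pairs sharing their nonsaturated irreducible components, and for these the exponent is given by (\ref{formula}). For any other pair, counting nonzero cells cannot in general tell which model is selected as $\alpha\to0$.

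We have also determined all the systems of exponents on the classes $\HH_r$, and on all models when $|V|\leq4$. On these classes, the exponents satisfy no identity or inequality valid for all tables beyond what additivity implies. We conjecture that every additive function is attained for every $V$, but we have not proved this. The difficulty is that a generator of one irreducible model may separate another, and Lemma \ref{cube} then no longer applies. By Theorem \ref{group} and Lemma \ref{sum}, the conjecture is equivalent to the statement that $-k_T$ is attained for every table $T$, that is, that some second table reverses all the exponents of $T$.

\end{document}
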